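# The e log N law for eigenvectors in complex Gaussian non-Hermitian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gram matrix of the $N$ unit right eigenvectors of a matrix drawn from Ginibre's complex ensemble, or from the complex Gaussian elliptic ensemble with fixed parameter $|\tau|<1$. We prove that its largest eigenvalue, divided by $\log N$, converges in probability to $e$. This gives the asymptotically optimal constant in Bessel's inequality for the eigenvectors. We also find the limiting profile of the Gram eigenvalues on the scale $\log N$, and show that a number of order $N/\log N$ of them carries any prescribed fraction of the trace less than one.

---

Expansion in eigenvectors is the basic tool for solving linear problems. For a Hermitian matrix the expansion preserves lengths. For the non-normal operators of hydrodynamics, open quantum systems and neural networks it does not, and the geometry of the eigenbasis matters as much as the spectrum [1]. Gaussian random matrices [2,3] are the natural setting in which to ask what this geometry typically is.

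Chalker and Mehlig [4] began its study by computing the mean overlaps of left and right eigenvectors. The distribution of a diagonal overlap has since been found [5,6] and shown to be universal [7]. The angle between two eigenvectors is understood [5,8], as are correlations among a fixed number of them [9].

These results concern a few eigenvectors at a time. They show that two eigenvectors are nearly orthogonal unless their eigenvalues are close, but not how the many small scalar products act together. Bounds on the conditioning of the whole basis, such as those of [10], estimate the eigenvector matrix by its Frobenius norm. To our knowledge the asymptotic operator norm of the matrix of unit eigenvectors has not been determined. We determine it here, together with the part of the singular spectrum that carries the weight of the eigenvectors.

We consider complex $N\times N$ matrices with density

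$$P(J)\propto\exp\Big(-\frac{N}{1-\tau^2}\big[\operatorname{Tr}JJ^\dagger-\tau\operatorname{Re}\operatorname{Tr}J^2\big]\Big),\tag{1}$$

where $\tau\in(-1,1)$ is fixed. Ginibre's ensemble is the case $\tau=0$. Let $r_1,\dots,r_N$ be unit right eigenvectors, and put

$$\Gamma_{jl}=r_j^\dagger r_l,\qquad H=\sum_j r_jr_j^\dagger,\qquad L=\log N .$$

The matrices $\Gamma$ and $H$ have the same eigenvalues $\gamma_1\ge\dots\ge\gamma_N$, which sum to $N$. The overlaps of [4] are $O_{jl}=(\Gamma^{-1})_{jl}\Gamma_{lj}$. Define a decreasing function $\Phi$ on $[0,\infty)$ parametrically by

$$s=\frac{\theta}{\pi}\,(1-\theta\cot\theta),\qquad \Phi(s)=\frac{\sin\theta}{\theta}\,e^{\theta\cot\theta},\qquad 0\le\theta<\pi .\tag{2}$$

It satisfies $\Phi(0)=e$, and $\Phi(s)\sim e^{-s}/s$ as $s\to\infty$.

**Theorem 1.** *For the ensemble (1), as $N\to\infty$,*

$$\max_{1\le k\le N}\Big|\frac{\gamma_k}{\log N}-\Phi\Big(\frac{k\log N}{N}\Big)\Big|\longrightarrow0\tag{3}$$

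*in probability. In particular $\|\Gamma\|/\log N\to e$. For each fixed integer $p\ge1$, also in probability,*

$$\frac{\operatorname{Tr}\Gamma^p}{N(\log N)^{p-1}}\longrightarrow\int_0^\infty\Phi(s)^p\,ds=\frac{p^{p-1}}{p!}.\tag{4}$$

The upper bound on $\|\Gamma\|$ is the hardest part, and it uses very little about the eigenvalues. For a finite set $\Lambda\subset\mathbb C$, let $T(\Lambda)$ be upper triangular, with the points of $\Lambda$ on the diagonal and independent standard complex Gaussians above it. Let $\Gamma(\Lambda)$ be the Gram matrix of its unit eigenvectors.

**Theorem 2.** *Given $\rho_0,\varepsilon,C_0>0$, there is $a_0>0$ for which the following holds for all large $N$. Divide the plane into a square grid with cells of area $a_0L$. If $\Lambda\subset\{|z|\le C_0\sqrt N\}$ has at most $\rho_0a_0L$ points in each cell, then*

$$\mathbb P\big(\|\Gamma(\Lambda)\|>(e\pi\rho_0+\varepsilon)\log N\big)\le 1/N .$$

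We comment on these results before proving them.

For Hermitian matrices $\Gamma=1$. For $N$ independent isotropic unit vectors, the spectrum of $\Gamma$ follows the Marchenko–Pastur law on $[0,4]$. The eigenvectors of (1) behave like neither. By (3), the best subspace of dimension $sN/\log N$ captures on average a fraction $\int_0^s\Phi$ of the squared length of an eigenvector, and this fraction tends to one as $s\to\infty$. Thus most eigenvectors lie close to a single subspace of vanishing relative dimension, although most pairs are nearly orthogonal. The profile does not depend on $\tau$, and by transposition it holds for left eigenvectors too.

Theorem 1 also limits this alignment. With probability tending to one, for all vectors $\varphi$ and all coefficients $c_j$,

$$\sum_j|r_j^\dagger\varphi|^2\le(e+o(1))\log N\,\|\varphi\|^2,\qquad\Big\|\sum_jc_jr_j\Big\|^2\le(e+o(1))\log N\sum_j|c_j|^2,$$

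and $e$ cannot be lowered.

The constant has a heuristic explanation, which the proof does not use. By Eq. (5) below, $\det(1+y\Gamma)=\sum_Sy^{|S|}\det\Gamma_S$ resembles the partition function of a repulsive gas whose pair potential sums to $\log N$. The classical zero-free disc for such a gas has radius $1/(e\log N)$, with the same $e$ as in the Lovász local lemma [11]. The numbers in (4) also occur as free cumulants in [12]. We claim no rate of convergence, and our proof does not cover non-Gaussian entries.

We turn to the proofs. Below, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Multiply $J$ by $\sqrt{N/(1-\tau^2)}$. Given its spectrum $\Lambda$, the Schur form of the rescaled matrix is distributed as $T(\Lambda)$ [4,5]. The order of the diagonal is immaterial. Indeed, two neighbouring diagonal entries can be exchanged, keeping the entry between them, by a $2\times2$ unitary that depends only on those three entries. This unitary preserves the law of the other Gaussians.

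Placing a subset $S\subset\Lambda$ first, we see that the restriction of $T(\Lambda)$ to the span of the corresponding eigenvectors is unitarily equivalent to a copy of $T(S)$. In particular, up to phases, the principal submatrix $\Gamma_S$ is distributed as $\Gamma(S)$.

Now place a further point $\lambda_j$ directly after $S$, and solve for its eigenvector from the bottom row upwards. The row of $\lambda_l$ multiplies the squared norm by $1+|\xi_l|^2/|\lambda_j-\lambda_l|^2$, where the $\xi_l$ are independent standard complex Gaussians. This gives the product formula of [4,5], in the form

$$\operatorname{dist}\big(r_j,\operatorname{span}\{r_l:l\in S\}\big)^{-2}\overset{d}{=}\prod_{l\in S}\Big(1+\frac{|\xi_l|^2}{|\lambda_j-\lambda_l|^2}\Big).\tag{5}$$

The set $\Lambda$ is a determinantal process, and we use the standard facts about such processes in [13]. Its kernel $K_N$ projects onto the span of the functions $z^ke^{\tau z^2/2-|z|^2/2}$, $0\le k<N$. This span lies in the Fock space, whose kernel satisfies $|K(z,w)|=\pi^{-1}e^{-|z-w|^2/2}$. Hence $K_N\le K$ as operators, and the intensity $\rho$ of $\Lambda$ is at most $1/\pi$. By the elliptic law [3], all but $o(N)$ of the mass of $\rho$ lies in an ellipse $\mathcal E$ of fixed shape and area $\pi N$. Therefore

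$$\int|\rho-\pi^{-1}1_{\mathcal E}|\,d^2z=o(N).\tag{6}$$

With probability tending to one, $\Lambda$ satisfies the hypothesis of Theorem 2 for any fixed $\rho_0>1/\pi$ and $a_0>0$. The bound on its radius holds because the norm of the original $J$ is bounded with high probability. The number of points in a cell $Q$ is a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $1_QK_N1_Q$. It is therefore stochastically dominated by the corresponding sum for $K$, which has mean $a_0L/\pi$ and variance

$$V=\int_Q\int_{Q^c}|K|^2=O(\sqrt L).$$

Bennett's inequality bounds the probability of an excess $u=(\rho_0-1/\pi)a_0L$ by $(eV/u)^u$. This is smaller than every power of $N$, so a union bound over the cells applies. Thus Theorem 2 implies that $\gamma_1\le(e+o(1))L$ in probability.

**We first derive the profile**, by comparing the resolvent of $H$ with the projection away from a random set of eigenvectors. A similar comparison is used for random sketches in [14].

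Fix $t>0$ and put

$$x=t/L,\qquad y=xe^t/(1-x),\qquad Z=(1+yH)^{-1}.$$

Let $S$ contain each index independently with probability $x$. Let $\Pi_S$ project onto the orthogonal complement of $\{r_l:l\in S\}$, and write $\Pi_j=\Pi_{S\setminus\{j\}}$ and $d_j=\|\Pi_jr_j\|$. Then

$$1-\Pi_S=\sum_{j\in S}d_j^{-2}\,r_jr_j^\dagger\Pi_j ,$$

since both sides fix each $r_l$ with $l\in S$ and vanish on the range of $\Pi_S$. Also $1-Z=yZH$, and $r_j^\dagger\Pi_S=0$ for $j\in S$. Averaging over $S$ gives

$$\mathbb E_S\operatorname{Tr}Z(1-\Pi_S)=x\sum_j\mathbb E_S\big[d_j^{-2}\,r_j^\dagger\Pi_jZr_j\big],$$

$$\mathbb E_S\operatorname{Tr}(1-Z)\Pi_S=y(1-x)\sum_j\mathbb E_S\big[r_j^\dagger\Pi_jZr_j\big].$$

The difference of the left sides is $xN-\operatorname{Tr}(1-Z)$. Since $|r_j^\dagger\Pi_jZr_j|\le d_j$, we obtain

$$\Big|1-\frac{\operatorname{Tr}(1-Z)}{xN}\Big|\le\frac1N\sum_j\mathbb E_S\big|d_j^{-1}-e^td_j\big|.\tag{7}$$

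We show that the right side has expectation tending to zero. Choose $j$ uniformly and condition on $\lambda_j=z$, which has density $\rho/N$. The other eigenvalues form a determinantal projection process with intensity $\rho_z\le\rho$, where $\int(\rho-\rho_z)=1$. Its correlation functions are at most the corresponding products of $\rho_z$.

By (5), the variable $\log d_j^{-2}$ has conditional variance at most

$$\frac x\pi\int\mathbb E\log^2\big(1+|\xi|^2/|w|^2\big)\,d^2w=O(x),$$

and conditional mean

$$x\int\psi(z-w)\rho_z(w)\,d^2w,\qquad\psi(w)=\mathbb E\log\big(1+|\xi|^2/|w|^2\big).$$

The function $\psi$ is radially decreasing and locally integrable, and equals $|w|^{-2}+O(|w|^{-4})$ at infinity. Replacing $\rho_z$ by $\rho$ therefore changes the last integral by $O(1)$. Since $\sup(\psi*\rho)\le L+O(1)$, Eq. (6) shows that replacing $\rho$ by $1_{\mathcal E}/\pi$ changes it by $o(L)$ on average over $z$. The resulting integral is $L+o(L)$ whenever $z\in\mathcal E$ is at distance at least $\sqrt N/L$ from the boundary. Hence $d_j^{-2}\to e^t$ in probability.

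For uniform integrability, note that $\mathbb E(1+|\xi|^2/|w|^2)^{3/4}-1\le\min(|w|^{-3/2},|w|^{-2})$. Expanding the product (5) and using the bound on correlation functions gives $\mathbb E\,d_j^{-3/2}\le e^{x(L+O(1))}=O(1)$. As $d_j\le1$, the claim about (7) follows.

Introduce the probability measure $\mu_N=N^{-1}\sum_k\gamma_k\delta_{\gamma_k/L}$, and let $W$ be the Lambert function, so that $W(te^t)=t$. Since $yL\to te^t$, we have proved that for every $w>0$,

$$\int\frac{\mu_N(du)}{1+wu}\longrightarrow\frac{W(w)}w\quad\text{in probability.}\tag{8}$$

The function $W(w)/w$ is analytic off $(-\infty,-1/e]$ and vanishes at infinity. For $0<u<e$, let $\theta(u)\in(0,\pi)$ solve $u=\theta^{-1}\sin\theta\,e^{\theta\cot\theta}$. The boundary value on the cut is $W(-1/u+i0)=-\theta\cot\theta+i\theta$, so Cauchy's formula gives

$$\frac{W(w)}w=\frac1\pi\int_0^e\frac{\theta(u)\,du}{1+wu}.$$

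Setting $w=0$ shows that $\theta(u)\,du/\pi$ is a probability measure. By (8), $\mu_N$ converges weakly to it, in probability. Consequently, for $0<u<e$,

$$\frac LN\,\#\{k:\gamma_k>uL\}\longrightarrow\int_u^e\frac{\theta(u')\,du'}{\pi u'}=\frac{\theta(u)}\pi\big(1-\theta(u)\cot\theta(u)\big),$$

where the last equality is checked by differentiating in $\theta$. Together with $\gamma_1\le(e+o(1))L$ and monotonicity in $k$, this proves (3). The same upper bound lets the moments of $\mu_N$ converge. They are read off from $W(w)=\sum_{p\ge1}(-p)^{p-1}w^p/p!$, which gives (4).

**It remains to prove Theorem 2.** We split $\Lambda$ into sparse classes and add their norms. Nothing is lost in the limit, because the bound is linear in the density. Within a class, short distances are controlled by a deterministic inequality and long distances by a moment comparison.

Fix $\varepsilon>0$ and a large $t\ge1$, to be chosen in terms of $\varepsilon$. Put

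$$h^2=\frac{\pi L}{64t},\qquad q=2\lceil L\rceil,\qquad m=q^2/4,\qquad\Delta=4qh .$$

We take $a_0=\pi/(64t)$, so that the cells have side $h$, and group the cells into $q\times q$ arrays called blocks. Number the points within each cell. Classify a point by its number, by the coordinates of its cell modulo 2, and by the coordinates of its block modulo 4. There are at most $64\rho_0h^2$ classes. Since $H$ is the sum of the contributions of the classes $S$,

$$\|\Gamma(\Lambda)\|\le\frac{\pi\rho_0L}{t}\,\max_S\|\Gamma_S\|.\tag{9}$$

Distinct points of a class are at least $h$ apart. The centres of its blocks are $z_a=z_0+\Delta a$, with $a\in\mathbb Z^2\subset\mathbb C$ and $|z_0|\le\Delta$. Its points lie in blocks with $|a|_\infty\le n_*$, where $n_*=\lceil C_0\sqrt N/\Delta\rceil+2$.

Adding points does not change the law of $\Gamma_S$. We may therefore assume that every block with $|a|_\infty\le2n_*$ holds exactly $m$ points, one in each cell of the given parity. We must bound the Gram matrix of the inner blocks, those with $|a|_\infty\le n_*$. Note that

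$$\frac m{\Delta^2}=\frac t{\pi L},\qquad\log n_*=\frac L2-O(\log L).\tag{10}$$

The first danger is a rare cluster of almost parallel eigenvectors. The next lemma shows that the cost of such a cluster grows faster than its size. Its pairing of a commutator with a Cauchy kernel is in the spirit of [15].

**Lemma 1.** *Let $T=D+Y$, where $Y$ is strictly upper triangular and $D$ is diagonal with entries at mutual distances at least $h$. Let $\Gamma$ be the Gram matrix of its unit eigenvectors. If $\gamma=\|\Gamma\|\ge C$, then*

$$\|Y\|_2^2\ge c\,h^2\gamma\log\log\gamma .$$

*Proof.* By scaling, take $h=1$. Let $R$ be the eigenvector matrix, so that $T=RDR^{-1}$ and $\|T\|_2^2=\operatorname{Tr}D^\dagger\Gamma D\Gamma^{-1}$. Write $D_{\alpha\beta}$ for the entries of $D$ in an orthonormal eigenbasis of $\Gamma$, and put $\delta_{\alpha\beta}=\log(\gamma_\alpha/\gamma_\beta)$. Since $D$ is normal, $\sum|D_{\alpha\beta}|^2\delta_{\alpha\beta}=0$. Hence

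$$\|Y\|_2^2=\sum_{\alpha,\beta}|D_{\alpha\beta}|^2\big(e^{\delta_{\alpha\beta}}-1-\delta_{\alpha\beta}\big)\ge\frac13\sum_{\alpha,\beta}|D_{\alpha\beta}|^2\min\big(\delta_{\alpha\beta}^2,|\delta_{\alpha\beta}|\big).$$

For integers $1\le j\le\log(\gamma/18)$, let $F_j=f_j(\Gamma)$, where $f_j(u)=\min\{1,(j+\log(u/\gamma))_+\}$. The numbers $|f_j(\gamma_\alpha)-f_j(\gamma_\beta)|$ are each at most $\min(1,|\delta_{\alpha\beta}|)$, and their sum over $j$ is at most $|\delta_{\alpha\beta}|$. Therefore

$$\sum_j\|[D,F_j]\|_2^2\le3\|Y\|_2^2.\tag{11}$$

Return to the basis in which $D=\operatorname{diag}(\lambda_i)$ and $\Gamma_{ii}=1$. Let $\varphi$ be a unit top eigenvector of $\Gamma$. Then $\varphi^\dagger F_j\varphi=1$ and $|\varphi_i|^2\le1/\gamma$. Since $0\le F_j\le e^j\Gamma/\gamma$, every entry of $F_j$ has modulus at most $e^j/\gamma$.

For $r\ge1$, at most $9r^2$ eigenvalues lie within distance $r$ of a given one. Take $r^2=\gamma e^{-j}/18$. The pairs with $|\lambda_i-\lambda_l|\le r$ then contribute at most $1/2$ to $\varphi^\dagger F_j\varphi$. For the other pairs, write $(F_j)_{il}=[D,F_j]_{il}/(\lambda_i-\lambda_l)$ and apply Cauchy–Schwarz:

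$$\frac14\le\|[D,F_j]\|_2^2\sum_{|\lambda_i-\lambda_l|>r}\frac{|\varphi_i|^2|\varphi_l|^2}{|\lambda_i-\lambda_l|^2}.$$

Distances above $\sqrt\gamma$ contribute at most $1/\gamma$ to the sum. Each of the $O(j)$ dyadic ranges between $r$ and $\sqrt\gamma$ contributes at most $C/\gamma$. So $\|[D,F_j]\|_2^2\ge c\gamma/j$, and summing in (11) proves the lemma. ∎

**Lemma 2.** *If $t$ is large enough in terms of $\varepsilon$, then for all large $N$ the points $B$ of any one block $a$ satisfy, with probability at least $1-N^{-3}$,*

$$\|\Gamma(B)\|\le\varepsilon t,\qquad\|T(B)-z_a\|\le\Delta/4.\tag{12}$$

*Proof.* For a subset of $k$ points, let $Y$ be the strictly upper part of its own Schur form. Standard Gaussian estimates give

$$\|Y\|\le C(\sqrt k+\sqrt L),\qquad\|Y\|_2^2\le k^2+8L,\tag{13}$$

except with probability $2N^{-4}$. Axis-parallel rectangles cut out at most $(m+1)^4$ subsets of $B$, so we may assume (13) for all of them. The second bound in (12) follows, because $|\lambda-z_a|\le qh/\sqrt2$ on $B$, while $\|Y\|=O(q)$ and $h\to\infty$.

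Consider a rectangle whose longer side has length $\ell\ge C_1\sqrt L$, where $C_1$ is a large absolute constant. Suppose this side is horizontal; the other case is identical. The rectangle contains at most $9\ell^2/h^2$ points, so

$$\|Y\|/\ell\le\eta:=C\big(h^{-1}+\sqrt L/\ell\big)\le1.$$

Its eigenvector matrix satisfies $RD-DR=YR$. Suppose that $\operatorname{Re}(\lambda_l-\lambda_i)\ge w>0$ for all $i\in I$ and $l\in I'$. Writing $(\lambda_l-\lambda_i)^{-1}=\int_0^\infty e^{-u(\lambda_l-\lambda_i)}du$ gives

$$\|R_{II'}\|\le\|Y\|\,\|R\|/w.\tag{14}$$

The same bound holds when the separation has the opposite sign.

Let $\varphi$ be a unit vector with $\|R\varphi\|=\|R\|$. Divide the middle third of the rectangle into $n=\lceil\eta^{-2/3}\rceil$ equal vertical strips, and choose one on which $\varphi$ has squared norm at most $1/n$. Let $\varphi_\pm$ be the parts of $\varphi$ on the two sides of this strip, and $R_\pm$ the corresponding sets of columns.

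By (14), the part of $R\varphi_\pm$ on coordinates across the midline of the strip has norm at most $6n\eta\|R\|$. The remaining parts of $R\varphi_+$ and $R\varphi_-$ are orthogonal. Since $n^{-1/2}+12n\eta\le25\eta^{1/3}$, we get

$$(1-25\eta^{1/3})\|R\|\le\max(\|R_-\|,\|R_+\|).$$

Repeat this step in the subrectangle attaining the maximum, until both sides are shorter than $C_1\sqrt L$. Every two steps reduce the longer side to at most $2/3$ of its length. The losses $25\eta^{1/3}$ therefore sum to at most $Ch^{-1/3}\log L+CC_1^{-1/3}\le1/2$. Hence $\|\Gamma(B)\|\le4\gamma$, where $\gamma$ is the norm of the Gram matrix of the final rectangle.

That rectangle holds at most $Ct$ points, so (13) gives $\|Y\|_2^2\le9L\le Cth^2$. By Lemma 1, either $\gamma\le C$ or $\gamma\log\log\gamma\le Ct$. In both cases $4\gamma\le\varepsilon t$ for large $t$. ∎

Fix such a $t$, large enough also that $t\ge5$ and $\beta:=\varepsilon t>1$.

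**We now join the blocks.** Order them lexicographically, by real part first. The triangular matrix then has diagonal blocks $T_a$ and off-diagonal blocks $\sqrt m\,G_{ab}$ for $a<b$. The $G_{ab}$ are independent $m\times m$ Ginibre matrices with entries of variance $1/m$. Condition on diagonal blocks that satisfy (12), and let $R_b$ be the matrix of unit eigenvectors of $T_b$.

Extend each column of $R_b$, with eigenvalue $\lambda$, to an eigenvector of the whole matrix. Its components vanish for $a>b$, and for $a<b$ they obey

$$x^a=\sqrt m\,(\lambda-T_a)^{-1}\sum_{a<a'\le b}G_{aa'}\,x^{a'}.\tag{15}$$

Let $X$ be the matrix of these unnormalised eigenvectors.

We first bound the lengths of its columns from below. Given the later components, the sum in (15) is an isotropic Gaussian vector in $\mathbb C^m$ with mean squared norm $\sum_{a'>a}\|x^{a'}\|^2$. Its squared norm is at least $1-L^{-1/4}$ times this mean, except with probability $e^{-cL^{3/2}}$. Also $\|\lambda-T_a\|\le\Delta(|a-b|+\frac12)$. By (10), with probability at least $1-N^{-3}$, every column $x$ belonging to an inner block $b$ satisfies

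$$\|x\|^2\ge\prod_{a<b}\Big(1+\frac{(1-L^{-1/4})\,t}{\pi L\,(|a-b|+\frac12)^2}\Big)\ge e^{t/2-o(1)}.\tag{16}$$

Next we bound $\|X\|$. Expand $(\lambda-T_a)^{-1}$ in powers of $\lambda-z_b$ and $T_a-z_a$, both of norm at most $\Delta/4$. This expresses $\sqrt m(\lambda-T_a)^{-1}$ as $\kappa_{b-a}$ times a convex combination of products $f(\lambda)A$, where $|f|\le1$ on block $b$, $\|A\|\le1$, and

$$\kappa_u^2=\frac{t}{\pi L\,(|u|-\frac12)^2}.$$

Iterating (15), the $(a,b)$ block of $X$ is a sum over paths $a=a_0'<a_1'<\dots<a_n'=b$, with $n\ge0$. Each path contributes its weight $\prod_{i<n}\kappa_{b-a_i'}$ times a convex combination of matrices

$$A_0\,G_{a_0'a_1'}\,A_1\cdots A_{n-1}\,G_{a_{n-1}'b}\,R_b\,A_n.\tag{17}$$

Here the $A_i$ are contractions that do not depend on the off-diagonal blocks.

Fix an integer $M$. Give a nonzero vector $u\in\mathbb Z^2$ the type $j$ if $N^{(j-1)/2M}\le|u|<N^{j/2M}$. For large $N$ only the types $1,\dots,M$ occur. The types of the successive edges of a path form a word $\omega=(\omega_1,\dots,\omega_n)$. Define $c_N(\omega)\ge0$ by $c_N(\emptyset)=1$ and

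$$c_N(\omega)^2=\sum\ \prod_{i<n}\kappa_{u_i}^2.\tag{18}$$

The sum runs over $u_0>\dots>u_{n-1}>u_n=0$ such that $|u_i|_\infty\le4n_*$ and $u_{i-1}-u_i$ has type $\omega_i$.

Let $G_1,\dots,G_M$ be independent $m\times m$ Ginibre matrices, normalised as above. Let $R_*$ be $\sqrt\beta$ times a fixed projection of rank $\lceil m/\beta\rceil$, and put

$$P_N=\sum_\omega c_N(\omega)\,G_{\omega_1}\cdots G_{\omega_n}.$$

With $\nu$ the number of blocks, we claim that for every integer $p\ge1$,

$$\mathbb E\operatorname{Tr}(XX^\dagger)^p\le\nu\;\mathbb E\operatorname{Tr}\big(P_NR_*R_*^\dagger P_N^\dagger\big)^p.\tag{19}$$

The proof compares Wick expansions term by term, adapting the method of [16]. Fix a word for each of the $2p$ factors, and a pairing of each letter $G$ with a letter $G^\dagger$ of the same type. On the left of (19) we must sum over $2p$ paths with these words, such that neighbouring factors share endpoints and paired edges coincide.

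For given paths, the Gaussian contraction yields a factor $1/m$ for each pair, times a product of traces over loops. The loops are determined by the words and the pairing. A loop consists of contractions and some number $j$ of factors $R_bAA'^\dagger R_b^\dagger$. If $j=0$, its trace has modulus at most $m$. If $j\ge1$, Hölder's inequality and (12) bound it by

$$\max_b\operatorname{Tr}(R_b^\dagger R_b)^j\le m\beta^{j-1}\le\operatorname{Tr}(R_*R_*^\dagger)^j.$$

These bounds are the loop weights of the same pairing on the right of (19). It thus suffices to show that the sum of the products of path weights is at most $\nu\prod c_N(\omega)$, the product being over the $2p$ words.

Read the factors from left to right. Between two factors, record their common endpoint, together with those edges already read whose partners have not yet been read. No pair lies within a single factor, since a factor contains only letters $G$ or only letters $G^\dagger$. The sum is therefore the trace of a product of $2p$ transfer matrices, which starts and ends in a space of dimension $\nu$.

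Up to reordering of indices, each transfer matrix is the tensor product of an identity with a matrix of path weights. The row index of the latter consists of the left endpoint and the edges paired to earlier factors. Its column index consists of the right endpoint and the edges paired to later factors.

List in order the left endpoint, the edges and the right endpoint. The first item belongs to the row index and the last to the column index, so some two adjacent items belong to different indices. These two items specify a common vertex of the path. The matrix is therefore a direct sum over the values of that vertex. A path is determined by this vertex and the differences $u_i=b-a_i'$, so each summand has Hilbert–Schmidt norm at most $c_N(\omega)$. Hence the transfer matrix has operator norm at most $c_N(\omega)$, and (19) is proved.

We next find the limit of the coefficients. Under the weights $\kappa_u^2$ on $\{u>0,\ |u|_\infty\le4n_*\}$, the pair $(2\log|u|/L,\arg u)$ becomes uniform on $[0,1]\times[-\pi/2,\pi/2]$, with total mass $t/2$. For fixed $n$, after discarding tuples $(u_0,\dots,u_{n-1})$ of vanishing total weight, we may assume that:

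- the lengths $|u_i|$ differ pairwise by factors of at least $L^2$;
- $\operatorname{Re}u_i\ge|u_i|/L$ for each $i$;
- no $|u_i|$ is within a factor 2 of a boundary between types.

The lexicographic order is then the order by length, and $u_{i-1}-u_i$ has the type of $u_{i-1}$. Put $v=t/(2M)$. It follows that $c_N(\omega)\to0$ unless $\omega$ is non-increasing. For a non-increasing word with $n_j$ letters equal to $j$, we get $c_N(\omega)^2\to\prod_jv^{n_j}/n_j!$. So the coefficients of $P_N$ converge to those of

$$\phi(G_M)\cdots\phi(G_1),\qquad\phi(z)=\sum_{n\ge0}\frac{v^{n/2}z^n}{\sqrt{n!}}.$$

Take $p=\lceil L^{3/2}\rceil$, so that $L\ll p\ll m$, and write $[A]_p=(\mathbb E\|A\|^{2p})^{1/2p}$ for a random matrix $A$. From (18), $\sum_{|\omega|=n}c_N(\omega)^2\le t^n/n!$, and so $\sum_{|\omega|=n}c_N(\omega)\le(eMt/n)^{n/2}$. Gaussian concentration and Hölder's inequality give

$$[G_{\omega_1}\cdots G_{\omega_n}]_p\le C^n\big(1+\sqrt{pn/m}\,\big)^n.$$

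The words of length $n$ thus contribute at most $\big(C\sqrt{Mt}\,(n^{-1/2}+\sqrt{p/m})\big)^n$ to $[P_N]_p$. This is at most $2^{-n}$ once $n$ and $N$ are large, so the series can be truncated uniformly in $N$.

For a fixed polynomial $Q$, the strong convergence theorem [17] states that $\|Q(G_1,\dots,G_M,R_*)\|$ converges in probability to $\|Q(g_1,\dots,g_M,r_*)\|$. Here the $g_j$ are circular elements, $r_*$ is $\sqrt\beta$ times a projection of trace $1/\beta$, and all of them are free.

On bounded sets the norm of $Q$ is Lipschitz, uniformly in $m$. By Gaussian isoperimetry, the probability that it exceeds its limit by a fixed amount is exponentially small in $m$. Since $p\ll m$ and $[Q]_{2p}$ is bounded, Cauchy–Schwarz shows that this event contributes $o(1)$ to $[Q]_p$. We conclude that

$$\limsup_{N\to\infty}\,[P_NR_*]_p\le B_M:=\|\phi(g_M)\cdots\phi(g_1)\,r_*\|.$$

Now $\nu m\le N$ and $p\gg L$. By (19) and Markov's inequality, with probability at least $1-N^{-3}$,

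$$\|X\|\le(1+\varepsilon)B_M.\tag{20}$$

**Finally we estimate $B_M$.** For a positive element $A$ of trace one, let $\chi_A$ be the inverse near zero of its moment series $\sum_{n\ge1}\operatorname{tr}(A^n)z^n$. Voiculescu's transform $\mathcal S_A(w)=(1+w)\chi_A(w)/w$ is multiplicative under free multiplicative convolution [18]. For $r_*^2$ the moment series is $z/(1-\beta z)$, with inverse $w/(1+\beta w)$.

Write $e^{-v}\phi(g_j)^\dagger\phi(g_j)=1+\delta$. Since the powers of $g_j$ are orthonormal, $\operatorname{tr}\delta=0$. As $v\to0$ we have $\delta=\sqrt v\,(g_j+g_j^\dagger)+O(v)$ in norm, so $\operatorname{tr}\delta^2=2v+O(v^{3/2})$. In the variable $\zeta=z/(1-z)$, the moment series of $1+\delta$ is

$$(1+\zeta)\operatorname{tr}(1-\zeta\delta)^{-1}-1=\zeta+\zeta^2(1+\zeta)\big(2v+O(v^{3/2})\big),$$

uniformly for $|\zeta|\le1/2$. Inverting gives $\mathcal S_{1+\delta}(w)=1-2vw+O(v^{3/2})$, analytically and uniformly on $|w|\le1/4$.

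Let $A=e^{-t/2}|\phi(g_M)\cdots\phi(g_1)r_*|^2$, so that $\|A\|=e^{-t/2}B_M^2$. By freeness, and since $2vM=t$,

$$\chi_A(w)=\frac{w}{1+\beta w}\,\mathcal S_{1+\delta}(w)^M\longrightarrow\frac{w\,e^{-tw}}{1+\beta w}\qquad(M\to\infty).$$

The factor $e^{-tw}$ is, up to scaling, the transform of free positive multiplicative Brownian motion [19].

Put $w_0=1/(t+\beta)$. The limit function has positive derivative on $[0,w_0]$, because $tw_0(1+\beta w_0)<1$. The same therefore holds for $\chi_A$ when $M$ is large. Its inverse then continues the moment series of $A$ analytically along $[0,\chi_A(w_0)]$. That series has nonnegative coefficients, so by Pringsheim's theorem its radius of convergence $1/\|A\|$ is at least $\chi_A(w_0)$. Hence

$$\limsup_{M\to\infty}\,e^{-t/2}B_M^2\le(t+2\beta)\,e^{t/(t+\beta)}<e\,t\,(1+2\varepsilon).\tag{21}$$

Fix $M$ with $e^{-t/2}B_M^2\le et(1+2\varepsilon)$. Apply Lemma 2 to every block, and combine (16) with (20). For large $N$, each class satisfies

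$$\|\Gamma_S\|\le(1+\varepsilon)^3(1+2\varepsilon)\,e\,t,$$

except with probability $O(N^{-2})$. There are $O(L)$ classes. Inserting this bound in (9) and renaming $\varepsilon$ proves Theorem 2, and with it Theorem 1. ∎

---

[1] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[3] V. L. Girko, Theory Probab. Appl. **30**, 677 (1986); H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988); F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000).

[4] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); B. Mehlig and J. T. Chalker, J. Math. Phys. **41**, 3233 (2000).

[5] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[6] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

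[7] M. Osman, arXiv:2409.16144; arXiv:2612.25050.

[8] F. Benaych-Georges and O. Zeitouni, Electron. Commun. Probab. **23** (2018).

[9] N. Crawford and R. Rosenthal, arXiv:1805.08993.

[10] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Commun. Pure Appl. Math. **74**, 2114 (2021).

[11] A. D. Scott and A. D. Sokal, J. Stat. Phys. **118**, 1151 (2005).

[12] N. Sakuma and H. Yoshida, Studia Math. **214**, 251 (2013).

[13] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes* (AMS, 2009); T. Shirai and Y. Takahashi, J. Funct. Anal. **205**, 414 (2003).

[14] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, Adv. Neural Inf. Process. Syst. **33** (2020).

[15] D. Voiculescu, J. Operator Theory **2**, 3 (1979).

[16] U. Haagerup and S. Thorbjørnsen, Doc. Math. **4**, 341 (1999); A. Buchholz, Math. Ann. **319**, 1 (2001).

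[17] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005); C. Male, Probab. Theory Relat. Fields **154**, 477 (2012).

[18] D. Voiculescu, J. Operator Theory **18**, 223 (1987).

[19] P. Biane, J. Funct. Anal. **144**, 232 (1997).
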